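# Unbiased estimators for every linear smoother, with a sharp label budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear smoother is a regression method whose fitted function depends linearly on the responses. Examples include least squares, kernel ridge regression, early-stopped gradient descent and nearest-neighbor averaging. We ask how many responses are needed to estimate the population fit of such a method without bias, and with expected square loss within a factor $1+\epsilon$ of the loss of that fit, when the response model is arbitrary. For least squares in dimension $d$, Dereziński, Warmuth and Hsu showed that $O(d\log d+d/\epsilon)$ responses suffice.

We answer the question for every smoother $T$, with no assumption of symmetry or finite rank. Let $\tau=\mathrm{tr}(T^*T)$ be its degrees of freedom. For every input distribution, any $k>\tau+\tau/\epsilon$ responses suffice, at points chosen before a response is seen. Over the class of smoothers this threshold is exact, including its lower-order term. Moreover, each individual smoother requires at least $\tau/\epsilon$ responses, even for adaptive and nonlinear estimators. The proof applies volume sampling to the points that are discarded and rests on a sharp inequality for elementary symmetric polynomials. For finite datasets we give polynomial-time algorithms.

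## 1 Introduction

Let $(x,y)$ be a random example. The input $x$ has a known distribution $\mu$ on a standard Borel space. The conditional distribution of $y$ given $x$, which we call the *response model*, is unknown and is restricted only by $\mathbb E[y^2]<\infty$. Write
$$\mathcal H=L^2(\mu),\qquad f(x)=\mathbb E[y\mid x],\qquad L(g)=\mathbb E\big[(g(x)-y)^2\big].$$
A *linear smoother* is a bounded linear operator $T$ on $\mathcal H$, and its population fit is $Tf$. Its *degrees of freedom*, in one of the senses of Buja, Hastie and Tibshirani (1989), are the squared Hilbert–Schmidt norm
$$\tau=\|T\|_F^2=\mathrm{tr}(T^*T).$$

A *design of size $k$* is a random list of at most $k$ points $x_i$ and vectors $v_i$ whose distribution does not depend on the response model. Given the list, we observe conditionally independent responses $y_i$ at the points $x_i$ and return $\hat g=\sum_i y_iv_i$. We require two properties for all response models.

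1. Unbiasedness: $\mathbb E[\hat g]=Tf$.
2. Relative loss bound: $\mathbb E[L(\hat g)]\le(1+\epsilon)L(Tf)$.

Importance sampling gives the first property with variance at most $\frac\tau k\mathbb E[y^2]$. The difficulty is to replace $\mathbb E[y^2]$ by $L(Tf)$, which may be far smaller or even zero.

The main theorem of Dereziński, Warmuth and Hsu (2022, Theorem 3.1) achieves both properties with $k=O(d\log d+d/\epsilon)$ when $T$ is the orthogonal projection onto the linear functions of $x\in\mathbb R^d$. Its proof uses the finite rank of $T$ and the orthogonality of the residual to the features. A general smoother has neither property.

A useful special case is a *finite dataset*: $\mu$ is uniform on $n$ points, the responses form a fixed vector $\mathbf y$, and $T$ is any $n\times n$ matrix. For instance, let $T=\frac knI$ with $k<n$, so that $\tau=k^2/n$. Observe $k$ uniformly chosen entries of $\mathbf y$ and predict zero for the others. This estimator is unbiased, and
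$$\mathbb E\|\mathbf y-\hat g\|^2=\Big(1-\frac kn\Big)\|\mathbf y\|^2=\frac{k}{k-\tau}\,\|\mathbf y-T\mathbf y\|^2. \tag{1.1}$$
We show that this simple example is the worst case among all smoothers and input distributions.

### 1.1 Our contributions

**Contribution 1: *A loss bound for every smoother.*** Both properties can be achieved whenever
$$k>\tau+\tau/\epsilon$$
(Theorem 3.1). Equivalently, for each $k>\tau$, every loss factor above $k/(k-\tau)$ is attainable. The budget $k$ holds with probability one. The theorem also allows us to estimate one linear target with variance controlled by the loss of a different smoother.

**Contribution 2: *Matching lower bounds.*** The factor in (1.1) cannot be lowered for any $k<n$ (Theorem 4.2). In addition, for every $\mu$ and every $T$, the smallest sufficient number of responses $k^*$ satisfies
$$\tau/\epsilon\ \le\ k^*\ \le\ \tau/\epsilon+\tau+1$$
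(Theorems 3.1 and 4.1). In particular, a finite design exists if and only if $T$ is Hilbert–Schmidt.

**Contribution 3: *Sampling algorithms.*** For a finite dataset, a randomized Gaussian elimination runs in time $O(n^3)$ and uses at most $\tau+\tau/\epsilon$ responses in expectation (Theorem 5.1). A slower polynomial-time algorithm meets the fixed budget (Theorem 5.2). Both are exactly unbiased.

### 1.2 Applications of our results

#### 1.2.1 Model averaging beyond least squares

Averaging $M$ independent copies of $\hat g$ gives the loss factor $1+\epsilon/M$. This now applies to each method below, where $\sigma_j$ are the eigenvalues of the covariance or kernel operator.

| Smoother | $\tau$ |
|---|---|
| Least squares in $\mathbb R^d$ | $d$ |
| Ridge or kernel ridge regression with penalty $\lambda$ | $\sum_j\sigma_j^2/(\sigma_j+\lambda)^2$ |
| $t$ steps of gradient descent on $L/2$ with step size $\gamma$ | $\sum_j(1-(1-\gamma\sigma_j)^t)^2$ |
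| Average of the $h$ nearest neighbors among $n$ points | $n/h$ |

The first row recovers the guarantee of Dereziński, Warmuth and Hsu without the logarithm, although our estimator is not a weighted least squares fit. The smoother in the last row is in general neither symmetric nor of low rank.

#### 1.2.2 Least squares with an auxiliary smoother

Let $x\in\mathbb R^d$, let $\Sigma=\mathbb E[xx^\top]$ be invertible, and let $\mathbf w^*$ be the least squares solution. Apply Theorem 3.1(b) to the operator $Af=\Sigma^{-1/2}\mathbb E[xf(x)]$, which has $\|A\|_F^2=d$. For any smoother $T$ and any $k>\tau+1+d/\epsilon$, we obtain
$$\mathbb E[\hat{\mathbf w}]=\mathbf w^*,\qquad \mathbb E[L(\hat{\mathbf w})]\le L(\mathbf w^*)+\epsilon\,L(Tf).$$
A flexible $T$ can make $L(Tf)$ much smaller than $L(\mathbf w^*)$. A strongly regularized $T$, with $\epsilon>1$, gives unbiased estimators of $\mathbf w^*$ from fewer than $d$ responses, which can then be averaged.

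### 1.3 Related work

The closest work is that of Dereziński, Warmuth and Hsu (2022). It builds on Dereziński and Warmuth (2018), who obtained an unbiased estimator with loss factor $d+1$ from $d$ volume-sampled points. Without unbiasedness, Chen and Price (2019) showed that $O(d/\epsilon)$ responses suffice for least squares. Chkifa and Dolbeault (2023) obtained the factor $1+(1+o(1))d/k$ as $k/d\to\infty$.

Results for ridge regression are usually stated for the penalized objective and the effective dimension $d_\lambda=\sum_j\sigma_j/(\sigma_j+\lambda)$; see Devvrit, Rajaraman and Awasthi (2021) for label complexity. Dereziński, Bartan, Pilanci and Mahoney (2020) gave unbiased ridge estimators with a random sample size. Rhee (2026) showed that a volume-sampled ridge fit on exactly $k$ rows can be calibrated to be unbiased precisely when $k>d_\lambda$, and found its sharp risk for particular designs. Our bound uses the smaller quantity $\tau\le d_\lambda$ and the unpenalized loss. Liu (2026) studies unbiased matrix approximation under a second-moment budget, but constrains the rank rather than the number of columns read.

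A factor of the form $k/(k-\tau)$ also occurs in random-matrix approximations to the risk of ridge regression with well-behaved i.i.d. features (Cheng and Montanari, 2024). Here it is a nonasymptotic bound for all distributions.

The expectation formulas in Lemma 2.2 are known in closely related forms (Rodomanov and Kropotov, 2020; Schreurs, Fanuel and Suykens, 2020). Bounding the error of volume sampling through ratios of symmetric polynomials follows Guruswami and Sinop (2012) and Belhadji, Bardenet and Chainais (2020). Their bounds cut the spectrum at an index, whereas Lemma 2.3 handles arbitrary shrinkage factors sharply. Other borrowed ideas are credited where they are used.

### Outline

Section 2 constructs a family of unbiased estimators and bounds their average variance. Section 3 turns this into a bound for all responses and all input distributions. Section 4 contains the lower bounds, Section 5 the algorithms, and Section 6 some open problems.

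## 2 Volume sampling of the discarded points

**Notation.** For $R\subseteq[n]$, let $U_R$ consist of the rows of $U$ indexed by $R$, and let $W_{RR}$ be the corresponding principal submatrix of $W$. We write $e_j$ for the elementary symmetric polynomial of degree $j$, with $e_0=1$ and $e_{-1}=0$. The vector $w_{-i}$ is $w$ with entry $i$ removed, and $\mathbf e_i$ is a standard basis vector. For operators, $\|\cdot\|$ is the operator norm.

**Definition 2.1.** Let $U\in\mathbb R^{n\times r}$ have rank $r$, let $1\le m<r$, and put $k=n-m$. Let $W=UU^\top=\sum_{i=1}^nw_iu_iu_i^\top$ be an eigendecomposition. The *discarded set* $R\subseteq[n]$ has size $m$ and distribution
$$\Pr(R)=\det(W_{RR})/e_m(w).$$

We will observe the $k$ responses outside $R$. The analysis uses the numbers
$$\nu_i=\frac{e_{m-1}(w_{-i})}{e_m(w)},\qquad \pi_i=\frac{e_m(w_{-i})}{e_m(w)},\qquad \lambda_i=\frac{\nu_i}{\pi_i},$$
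which are positive because $r>m$. Counting monomials gives
$$\pi_i=1-w_i\nu_i,\qquad \sum_i\pi_i=k,\qquad \sum_i\nu_i=(k+1)\frac{e_{m-1}(w)}{e_m(w)}. \tag{2.1}$$

### 2.1 Basic properties

**Lemma 2.2.** *Let $J=I_R^\top W_{RR}^{-1}U_R$ and $N=\sum_i\nu_iu_iu_i^\top$. Then $\mathbb E[J]=NU$ and $\mathbb E[JJ^\top]\preceq N$.*

**Proof.** The function $W\mapsto\sum_{|R|=m}\det(W_{RR})$ is invariant under orthogonal conjugation. Its gradient at $\mathrm{diag}(w)$ is $\mathrm{diag}(e_{m-1}(w_{-i}))$. Hence
$$\sum_{|R|=m}I_R^\top\,\mathrm{adj}(W_{RR})\,I_R=e_m(w)N.$$
The nonsingular terms sum to $e_m(w)\,\mathbb E[I_R^\top W_{RR}^{-1}I_R]=e_m(w)\,\mathbb E[JJ^\top]$. The singular terms are positive semidefinite, which proves the inequality.

For a singular term, $\mathrm{adj}(W_{RR})U_RU_R^\top\mathrm{adj}(W_{RR})=0$, so $\mathrm{adj}(W_{RR})U_R=0$. Multiplying the display by $U$ therefore gives the mean. ∎

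The next inequality is the source of the sharp constant.

**Lemma 2.3.** *Let $t\in\mathbb R^n$ satisfy $t_i=1$ whenever $w_i=0$. Put $\tau=\|t\|^2$ and $\rho=\sum_{i:w_i>0}(1-t_i)^2/w_i$. Then*
$$\text{(a)}\quad (k-\tau)\sum_it_i^2\lambda_i\le\tau\rho,\qquad\qquad \text{(b)}\quad (k-1-\tau)\max_i\lambda_i\le\rho.$$

**Proof.** Replacing the zero entries of $w$ by a small positive number leaves $\rho$ unchanged, and the $\lambda_i$ are continuous under this change. So assume $w_1\ge\dots\ge w_n>0$. Define $b_i=1/(w_i\pi_i)$. By (2.1),
$$b_i=1/w_i+\lambda_i,\qquad \lambda_i=b_i(1-\pi_i).$$

We first compare two indices $i<j$. Let $\bar e_l$ denote $e_l$ evaluated at $w$ with both entries removed. Expanding in $w_i$ and $w_j$ gives
$$\pi_j-\pi_i=\frac{(w_i-w_j)\bar e_{m-1}}{e_m(w)},\qquad \frac1{b_i}-\frac1{b_j}=\frac{(w_i-w_j)\bar e_m}{e_m(w)},$$
$$\lambda_i-\lambda_j=\frac{(w_i-w_j)(\bar e_{m-1}^2-\bar e_m\bar e_{m-2})}{e_m(w_{-i})\,e_m(w_{-j})}.$$
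All three are nonnegative, the last by Newton's inequality. Since $b_i\le b_j$ and $\pi_j\le1$, we get
$$0\le\lambda_i-\lambda_j=b_i(1-\pi_i)-b_j(1-\pi_j)\le b_i(\pi_j-\pi_i). \tag{2.2}$$

Put $F=\sum_it_i^2\lambda_i$, $\Lambda=\sum_i\pi_i\lambda_i$ and $z=t-\pi$. Completing the square in each $t_i$ yields
$$\rho+F=\sum_i\Big(\frac{1-2t_i}{w_i}+b_it_i^2\Big)=\Lambda+\sum_ib_iz_i^2. \tag{2.3}$$
Since $\sum_j\pi_j=k$, we also have
$$kF-\tau\Lambda=\sum_{i<j}(\lambda_i-\lambda_j)(t_i^2\pi_j-t_j^2\pi_i).$$
Each summand is at most $b_i(t_jz_i-t_iz_j)^2$. If its second factor is negative, this follows from $\lambda_i\ge\lambda_j$. Otherwise it follows from (2.2), the equality $t_i\pi_j-t_j\pi_i=t_jz_i-t_iz_j$, and the identity
$$(\pi_j-\pi_i)(t_i^2\pi_j-t_j^2\pi_i)=(t_i\pi_j-t_j\pi_i)^2-\pi_i\pi_j(t_i-t_j)^2.$$
Set $b_0=0$ and apply Lagrange's identity on each index set $\{l,\dots,n\}$:
$$\begin{aligned}kF-\tau\Lambda&\le\sum_{l=1}^n(b_l-b_{l-1})\sum_{l\le i<j}(t_jz_i-t_iz_j)^2\\&\le\sum_{l=1}^n(b_l-b_{l-1})\,\tau\sum_{j\ge l}z_j^2=\tau\sum_jb_jz_j^2.\end{aligned}$$
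With (2.3), this says $kF\le\tau(\rho+F)$, which is (a).

If $\tau<k$, then (a) and (2.3) give $\Lambda\le\rho+F\le k\rho/(k-\tau)$. As $\Lambda=\sum_i\nu_i$, equation (2.1) implies
$$e_{m-1}(w)/e_m(w)\le\rho/(k-\tau).$$
For (b) we may assume $\tau<k-1$. Apply the last inequality to $(w_{-i},t_{-i})$ with the same $m$. Its left side becomes $\lambda_i$, the number $k$ becomes $k-1$, and neither $\rho$ nor $\tau$ increases. ∎

### 2.2 Unbiased estimator for a linear smoother

Let $T\in\mathbb R^{n\times n}$, and let $A$ be a matrix with $n$ columns. We estimate $A\mathbf y$ and compare the variance with $\|\mathbf y-T\mathbf y\|^2$. With $\tau=\|T\|_F^2$ and $\alpha=\|A\|_F^2$, we treat two cases together:
$$c=\begin{cases}\tau/(k-\tau)&\text{in case (a): } A^\top A=T^\top T\text{ and }k>\tau,\\[2pt] \alpha/(k-1-\tau)&\text{in case (b): } k>\tau+1.\end{cases} \tag{2.4}$$
Fix a matrix $C\in\mathbb R^{r\times n}$ of rank $r$ such that $C^\top C=(I-T)^\top(I-T)$.

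**Theorem 2.4.** *Let $k<n$. For every positive definite $Z\in\mathbb R^{r\times r}$ there is a random matrix $\hat A=A+\Delta C$ with at most $k$ nonzero columns such that*
$$\mathbb E[\Delta]=0,\qquad \mathrm{tr}\big(Z\,\mathbb E[\Delta^\top\Delta]\big)\le c\,\mathrm{tr}(Z).$$

**Proof.** The matrix $T$ acts as the identity on $\ker C$, so $n-r\le\tau<k$. Thus $m=n-k<r$, and Definition 2.1 applies to $U=C^\top Z^{-1/2}$. The matrix $\Pi=I-NW=\sum_i\pi_iu_iu_i^\top$ is invertible. Define
$$\hat A=A\,\Pi^{-1}(I-JU^\top).$$
Since $JU^\top I_R^\top=I_R^\top$, the columns of $\hat A$ indexed by $R$ vanish. Also $\hat A=A+\Delta C$, where
$$\Delta=-A\,\Pi^{-1}(J-NU)Z^{-1/2}.$$
Lemma 2.2 gives $\mathbb E[\Delta]=0$ and
$$\mathbb E\|\Delta Z^{1/2}\|_F^2\le\mathrm{tr}\big(A\Pi^{-1}(N-NWN)\Pi^{-1}A^\top\big)=\sum_i\lambda_i\|Au_i\|^2. \tag{2.5}$$

Let $t_i=\|Tu_i\|$. Then $\|t\|^2=\tau$, and the triangle inequality gives $|1-t_i|\le\|Cu_i\|$. If $w_i=0$, then $Cu_i=0$ and hence $t_i=1$. Lemma 2.3 therefore bounds (2.5) by $c\rho$ in both cases. Finally, $U^\top W^\dagger U=I$, so
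$$\rho\le\mathrm{tr}(CW^\dagger C^\top)=\mathrm{tr}\big(Z^{1/2}U^\top W^\dagger UZ^{1/2}\big)=\mathrm{tr}(Z).\qquad∎$$

## 3 Loss bound for an arbitrary smoother

Each estimator in Theorem 2.4 is unbiased, but its variance is controlled only on average over residuals, with weights given by $Z$. Mixing over $Z$ will give a bound for every residual. We then pass to general distributions by two reductions that preserve exact unbiasedness.

**Theorem 3.1.** *Let $\mu$ be any input distribution, let $T$ be a smoother with $\tau=\|T\|_F^2<\infty$, and let $\epsilon>0$.*

*(a) For every integer $k>\tau+\tau/\epsilon$ there is a design of size $k$ such that, for every response model,*
$$\mathbb E[\hat g]=Tf\qquad\text{and}\qquad\mathbb E[L(\hat g)]\le(1+\epsilon)\,L(Tf).$$

*(b) Let $A$ be a linear operator from $\mathcal H$ to a Hilbert space, with $\alpha=\|A\|_F^2<\infty$. For every integer $k>\tau+1+\alpha/\epsilon$ there is a design of size $k$ such that, for every response model,*
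$$\mathbb E[\hat g]=Af\qquad\text{and}\qquad\mathbb E\|\hat g-Af\|^2\le\epsilon\,L(Tf).$$

Projecting the vectors $v_i$ onto the closed range of the target operator preserves the mean and cannot increase the variance. For example, the estimator can be taken to be a linear function of $x$ whenever the smoother returns linear functions.

**Proof.** In case (a), set $A=T$. An unbiased estimator then has $\mathbb E[L(\hat g)]=L(Tf)+\mathbb E\|\hat g-Tf\|^2$. In both cases it thus suffices to obtain mean $Af$ and variance at most $\epsilon L(Tf)$. The assumption on $k$ says that $\epsilon>c$, with $c$ as in (2.4).

**Part 1: Finite datasets.** We claim that for every $c'>c$ there is a random matrix $\hat A$ with at most $k$ nonzero columns such that
$$\mathbb E[\hat A]=A,\qquad \mathbb E\|(\hat A-A)\mathbf y\|^2\le c'\|\mathbf y-T\mathbf y\|^2\quad\text{for all }\mathbf y. \tag{3.1}$$
If $n\le k$, take $\hat A=A$. Otherwise let $S_Z=\mathbb E[\Delta^\top\Delta]$ for the estimator of Theorem 2.4, and let $\mathcal S$ be the convex hull of the $S_Z$ over rational $Z\succ0$. It suffices to find $S\in\mathcal S$ with $S\prec c'I$, because the corresponding mixture has variance $(C\mathbf y)^\top S(C\mathbf y)$.

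Suppose there is no such $S$. Separating $\mathcal S$ from the open convex set $\{S:S\prec c'I\}$ gives a nonzero $Z_0\succeq0$ with $\mathrm{tr}(Z_0S)\ge c'\,\mathrm{tr}(Z_0)$ for all $S\in\mathcal S$. For rational $Z\succ Z_0$ this implies
$$c'\,\mathrm{tr}(Z_0)\le\mathrm{tr}(Z_0S_Z)\le\mathrm{tr}(ZS_Z)\le c\,\mathrm{tr}(Z).$$
Letting $Z\to Z_0$ gives a contradiction, which proves (3.1).

The condition $S\prec c'I$ is open, so the mixture weights may also be taken rational. Choosing the first valid mixture in a fixed enumeration makes the construction measurable in $(A,T)$.

**Part 2: Operators of finite rank.** Suppose that $T=P_VTP_V$ and $A=AP_V$, where $P_V$ is the orthogonal projection onto a finite-dimensional space $V\subseteq\mathcal H$. We use the following lemma, proven in Appendix A.

**Lemma 3.2.** *There is a random finitely supported probability measure $\hat\mu$ such that $\mathbb E[\hat\mu]=\mu$ and, almost surely, $\int gh\,d\hat\mu=\int gh\,d\mu$ for all $g,h\in V$.*

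Write the average of $M$ independent copies of $\hat\mu$ as $\sum_{i=1}^np_i\delta_{x_i}$, keeping repeated points as separate terms. For the analysis, attach a conditionally independent response $y_i$ to every $x_i$. Only $k$ of these will be observed. Let
$$\mathbf y=(\sqrt{p_i}\,y_i)_{i\le n},\qquad \Phi g=(\sqrt{p_i}\,g(x_i))_{i\le n}.$$
Then $\Phi:V\to\mathbb R^n$ is an isometry, and $\mathbb E\|\mathbf y-\Phi g\|^2=L(g)$ for each fixed $g\in V$.

Put $\xi=\Phi^*\mathbf y-P_Vf$. It has mean zero because $\mathbb E\langle\Phi g,\mathbf y\rangle=\langle g,f\rangle$ for $g\in V$. When $M=1$,
$$\mathbb E\|\xi\|^2=\mathbb E\|\Phi^*(\mathbf y-\Phi P_Vf)\|^2\le L(P_Vf)\le L(Tf),$$
where the last step uses $Tf\in V$. For general $M$, the vector $\xi$ is an average of $M$ independent such vectors, so $\mathbb E\|\xi\|^2\le L(Tf)/M$.

Apply Part 1 to $A'=A\Phi^*$ and $T'=\Phi T\Phi^*$. These have the same Hilbert–Schmidt norms as $A$ and $T$, and in case (a) they satisfy $A'^*A'=T'^\top T'$. Moreover,
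$$A'\mathbf y=Af+A\xi,\qquad \mathbf y-T'\mathbf y=(\mathbf y-\Phi Tf)-\Phi T\xi.$$
The estimator $\hat A'\mathbf y$ therefore has mean $Af$. Conditioning on the points and responses and using (3.1), we see that its variance is at most
$$\Big(\frac{\|A\|^2}{M}+c'\Big(1+\frac{\|T\|}{\sqrt M}\Big)^2\Big)L(Tf).$$
By taking $M$ large and $c'$ close to $c$, we attain any variance factor above $c$.

**Part 3: General operators.** Truncating $T$ introduces bias. We cancel it by occasionally running a crude estimator, supplied by the next lemma.

Put $\kappa=1-\sqrt{\tau/k}$, and let $K$ be the spectral subspace of $(I-T)^*(I-T)$ for the interval $[0,\kappa^2)$. Every unit vector $g\in K$ has $\|g-Tg\|<\kappa$, and hence $\|Tg\|^2>\tau/k$. It follows that $\dim K<k$. We also have $\|f-P_Kf\|\le\kappa^{-1}\|f-Tf\|$. Since $L(g)=L(f)+\|f-g\|^2$, this gives
$$\|f-P_Kf\|^2\le L(P_Kf)\le\kappa^{-2}L(Tf). \tag{3.2}$$

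**Lemma 3.3.** *Let $\Gamma=k/\kappa^2$. For every Hilbert–Schmidt operator $B$ from $\mathcal H$ to a Hilbert space, there is a design of size $k$ with mean $Bf$ and variance at most $\Gamma\|B\|_F^2\,L(Tf)$.*

The lemma is proven at the end of the section. Fix $c'\in(c,\epsilon)$ and $\eta\in(0,1)$. For a finite-dimensional $V\supseteq K+TK$, set $T_0=P_VTP_V$. Set $A_0=T_0$ in case (a), and $A_0=AP_V$ in case (b). Choose $V$ so large that $\|T-T_0\|_F\le\eta$ and $\|A-A_0\|_F\le\eta$. Both differences vanish on $K$, so (3.2) yields
$$L(T_0f)\le(1+\eta/\kappa)^2L(Tf),\qquad \|(A-A_0)f\|^2\le(\eta/\kappa)^2L(Tf).$$

Truncation does not increase $\tau$ or $\alpha$, so Part 2 gives a design for $(A_0,T_0)$ with variance factor $c'$. Use that design with probability $1-\eta$. With probability $\eta$, use Lemma 3.3 with
$$B=A_0+(A-A_0)/\eta,\qquad \|B\|_F\le\sqrt\alpha+1.$$
The mean of the resulting estimator is $(1-\eta)A_0f+\eta Bf=Af$. Its variance is at most its second moment about $A_0f$, which is at most
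$$\Big(c'(1+\eta/\kappa)^2+\eta\,\Gamma(\sqrt\alpha+1)^2+\eta\kappa^{-2}\Big)L(Tf).$$
The coefficient does not depend on the response model, and it is below $\epsilon$ for small $\eta$. ∎

**Proof of Lemma 3.3.** Let $\varphi=(\varphi_1,\dots,\varphi_q)$ be an orthonormal basis of $K$, so that $q+1\le k$. Draw a volume-rescaled sample $x_1,\dots,x_q$, with density $\det[\varphi_j(x_i)]^2/q!$ relative to $\mu^q$. Let $\hat h\in K$ interpolate its responses, with $\hat h=0$ if $q=0$.

We bound the loss of $\hat h$ as in Dereziński and Warmuth (2018). For a fresh example $(x_{q+1},y_{q+1})$, the Schur complement formula gives
$$\det[\varphi_j(x_i)]_{i,j\le q}^2\,\big(y_{q+1}-\hat h(x_{q+1})\big)^2=\det\big[(\varphi(x_i),y_i)\big]_{i\le q+1}^2$$
whenever the first determinant is nonzero. A $p\times p$ matrix with i.i.d. rows $a^\top$ has expected squared determinant $p!\det\mathbb E[aa^\top]$ (Dereziński, Warmuth and Hsu, 2022, Section 2). For $a=(\varphi(x),y)$, we have $\det\mathbb E[aa^\top]=L(P_Kf)$. Hence, by (3.2),
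$$\mathbb E[L(\hat h)]\le(q+1)L(P_Kf)\le\Gamma L(Tf).$$

Assume $B\ne0$ and write $Bg=\int b(x)g(x)\,d\mu(x)$, where $\int\|b\|^2d\mu=\|B\|_F^2=:\beta$. Draw one more point $x_0$ with density $\|b\|^2/\beta$ and return
$$B\hat h+\frac{\beta\,b(x_0)}{\|b(x_0)\|^2}\big(y_0-\hat h(x_0)\big).$$
This is linear in the $q+1$ responses. Given $\hat h$, it has mean $Bf$ and variance at most $\beta L(\hat h)$. ∎

## 4 Lower bounds

In this section an *algorithm* may choose points adaptively, stop at a random finite time, and return any function of its observations. Let $k_0$ be its expected number of queries when all responses are zero. Any bound on the number of queries, in the worst case or in expectation, also bounds $k_0$.

Both proofs are two-point arguments in the spirit of Chapman and Robbins (1951). When all responses are zero, the loss bound forces $\hat g=0$ almost surely. Couple this run with a run under another response model, using the same internal randomness. If the runs differ with probability at most $p$, then Cauchy–Schwarz and the two required properties give
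$$\|Tf\|^2=\|\mathbb E\hat g\|^2\le p\,\mathbb E\|\hat g\|^2\le p\big(\|Tf\|^2+\epsilon L(Tf)\big). \tag{4.1}$$

**Theorem 4.1.** *Let $\mu$ be any input distribution and $T$ any smoother, with $\tau\in[0,\infty]$. An algorithm that is unbiased with loss factor $1+\epsilon$ for every response model has $k_0\ge\tau/\epsilon$.*

**Proof.** Assume $k_0<\infty$. Fix a set $\Omega$ with $\mu(\Omega)>0$, and let $k_\Omega$ be the expected number of queries in $\Omega$ during the zero run. Let $y=\zeta\mathbf 1_\Omega(x)$, where $\zeta$ is an independent Bernoulli variable with mean $\delta$. Then $f=\delta\mathbf 1_\Omega$ and $L(Tf)=\delta\mu(\Omega)+O(\delta^2)$.

By a union bound, (4.1) holds with $p=\delta k_\Omega$. Dividing by $\delta^2$ and letting $\delta\to0$ gives
$$k_\Omega\ge\frac{\|T\mathbf 1_\Omega\|^2}{\epsilon\,\mu(\Omega)}.$$
Summing over a finite partition yields $k_0\ge\|TP\|_F^2/\epsilon$, where $P$ projects onto the functions that are constant on its cells. Along increasing partitions that generate the $\sigma$-algebra, $\|TP\|_F^2\to\tau$. ∎

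The additional term $\tau$ in Theorem 3.1(a) is also necessary, already for deterministic responses. For a finite dataset, define
$$h_i=\|T\mathbf e_i\|^2+\epsilon\|\mathbf e_i-T\mathbf e_i\|^2,\qquad \ell_i=\|T\mathbf e_i\|^2/h_i.$$

**Theorem 4.2.** *An algorithm that is unbiased with loss factor $1+\epsilon$ for every $\mathbf y\in\mathbb R^n$ has $k_0\ge\sum_i\ell_i$. In particular:*

1. *For $T=\frac{\epsilon}{1+\epsilon}I$, we have $k_0\ge\tau+\tau/\epsilon$.*
2. *For $1\le k<n$ and $T=\frac knI$, no unbiased algorithm with $k_0\le k$ has loss factor below $k/(k-\tau)$.*

**Proof.** The run on $\mathbf y=\mathbf e_i$ differs from the zero run only if the latter queries $i$. By (4.1), this has probability at least $\ell_i$.

For $T=\theta I$ with $0<\theta<1$, we have $\tau=n\theta^2$ and $\ell_i=\theta^2/(\theta^2+\epsilon(1-\theta)^2)$. This expression is strictly decreasing in $\epsilon$ and equals $\theta$ at $\epsilon=\theta/(1-\theta)$. Taking $\theta=\epsilon/(1+\epsilon)$ gives $k_0\ge n\theta=\tau/\theta$, which is the first claim. Taking $\theta=k/n$ gives $k_0>k$ whenever $\epsilon<\theta/(1-\theta)=\tau/(k-\tau)$, which is the second. ∎

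## 5 Algorithms

We now consider finite datasets and work in exact real arithmetic. Each algorithm takes the matrix $T$ and returns a random matrix $\hat T$. The estimate is $\hat T\mathbf y$, so only the responses corresponding to nonzero columns are observed.

### 5.1 Randomized elimination for an expected budget

When the budget is needed only in expectation, there is a short construction. It uses mean-preserving random steps, as in the cube method (Deville and Tillé, 2004), and a stacked matrix, as in the Gram–Schmidt walk design (Harshaw, Sävje, Spielman and Zhang, 2024).

> **Algorithm 1: Randomized elimination**
>
> 1. Form $G$ by stacking $T$ above $\sqrt\epsilon\,(I-T)$. Label the lower rows $1,\dots,n$.
> 2. For $i=1,\dots,n$:
>    - Remove the row labeled $i$ from the current $G$. Call it $z^\top$, and let $a=z_i$.
>    - Let $g$ be column $i$ of the remaining matrix $G$.
>    - If $a\ne0$ and $g\ne0$, replace $G$ by $G+\zeta gz^\top$. Here $\zeta=-1/a$ with probability $a^2/(a^2+\|g\|^2)$, and $\zeta=a/\|g\|^2$ otherwise.
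> 3. Return $\hat T=G$.

**Theorem 5.1.** *Algorithm 1 takes time $O(n^3)$. It satisfies $\mathbb E[\hat T]=T$ and $\mathbb E\|\mathbf y-\hat T\mathbf y\|^2\le(1+\epsilon)\|\mathbf y-T\mathbf y\|^2$ for all $\mathbf y$. The expected number of nonzero columns of $\hat T$ is at most*
$$\min\Big\{\tau+\tau/\epsilon,\ \ (1+\epsilon)\sum_i\ell_i\Big\}.$$

By Theorem 4.2, this is within a factor $1+\epsilon$ of the optimum for every matrix $T$.

**Proof.** Each iteration costs $O(n^2)$. Given the past, $\mathbb E[\zeta]=0$ and $\mathbb E[\zeta^2]=1/\|g\|^2$. Thus every row is a martingale until it is removed. Removing a row subtracts $zz^\top$ from $G^\top G$, and the update, if performed, adds $zz^\top$ in expectation. So $\mathbb E[G^\top G]$ never increases, and
$$\mathbb E[\hat T]=T,\qquad \mathbb E[\hat T^\top\hat T]\preceq T^\top T+\epsilon(I-T)^\top(I-T).$$
This proves the loss bound.

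A zero column stays zero under all later updates. Column $i$ is zero after iteration $i$ with conditional probability at least $a^2/(a^2+\|g\|^2)$, where $0/0=0$. By the previous paragraph, $\mathbb E[a]=\sqrt\epsilon(1-T_{ii})$ and $\mathbb E[a^2+\|g\|^2]\le h_i$. Cauchy–Schwarz then bounds the probability that column $i$ of $\hat T$ is nonzero by
$$1-\frac{\epsilon(1-T_{ii})^2}{h_i}=\frac{(1+\epsilon)\|T\mathbf e_i\|^2-\epsilon T_{ii}^2}{h_i}\le(1+\epsilon)\ell_i.$$
The arithmetic–geometric mean inequality also gives
$$\frac{\epsilon(1-T_{ii})^2}{h_i}\ge2(1-T_{ii})-\frac{h_i}\epsilon=1-\Big(1+\frac1\epsilon\Big)\|T\mathbf e_i\|^2.$$
Summing each bound over $i$ completes the proof. ∎

### 5.2 Polynomial time for a fixed budget

We make the separation argument constructive using the approachability strategy of Blackwell (1956).

**Theorem 5.2.** *Let $\tau<k<n$, $c=\tau/(k-\tau)$ and $\eta\in(0,1)$. Using $\mathrm{poly}(n,c,1/\eta)$ arithmetic operations and eigendecompositions, one can draw a matrix $\hat T$ with at most $k$ nonzero columns such that $\mathbb E[\hat T]=T$ and, for all $\mathbf y$,*
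$$\mathbb E\|\mathbf y-\hat T\mathbf y\|^2\le(1+\eta)\frac{k}{k-\tau}\|\mathbf y-T\mathbf y\|^2.$$

**Proof.** The sets in Definition 2.1 and Lemma 3.3 are fixed-size determinantal point processes. They can be sampled exactly in polynomial time from an eigendecomposition (Kulesza and Taskar, 2012, Section 5).

Let $c'=(1+\eta)c$ and $v=2cn/\eta$. The parameters $\gamma\in(0,1)$, $\omega$ and $M$ are chosen below. Start from $Y_0=0\in\mathbb R^{r\times r}$ and repeat the following for $t=1,\dots,M$.

- Let $H$ be the positive part of $Y_{t-1}$. Set $Z=H+\frac\eta r\mathrm{tr}(H)I$, or $Z=I$ if $H=0$.
- Draw $\Delta_t$ from Theorem 2.4 with $A=T$ and this $Z$.
- Call the round *accepted* if $\|\Delta_t\|_F\le\omega$. Set $D_t=\Delta_t$ in that case, and $D_t=0$ otherwise.
- Set $Y_t=Y_{t-1}+D_t^\top D_t-c'I$.

Write $\mathbb E_t$ for expectation given the earlier rounds. Theorem 2.4 implies
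$$\mathbb E_t[\Delta_t]=0,\qquad \mathbb E_t\|\Delta_t\|_F^2\le v,\qquad \mathbb E_t\,\mathrm{tr}\big(H(Y_t-Y_{t-1})\big)\le0.$$
The norm $\|(Y_t)_+\|_F$ is the distance from $Y_t$ to the negative semidefinite cone, so it is at most $\|H+Y_t-Y_{t-1}\|_F$. Squaring and iterating gives $\mathbb E\|(Y_M)_+\|_F^2\le M(\omega^2+c'\sqrt n)^2$. Hence
$$\mathbb E\Big[\frac1M\sum_tD_t^\top D_t\Big]\preceq\Big(c'+\frac{\omega^2+c'\sqrt n}{\sqrt M}\Big)I. \tag{5.1}$$
Let $\bar D=\frac1M\sum_tD_t$. We have $\|\mathbb E_t[D_t]\|_F\le v/\omega$, and the terms $D_t-\mathbb E_t[D_t]$ are martingale differences. Therefore
$$\mathbb E\|\bar D\|_F^2\le2v^2/\omega^2+2v/M. \tag{5.2}$$

Now return each accepted matrix $T+D_tC$ with probability $(1-\gamma)/M$. The remaining probability $\gamma'$ satisfies $\gamma'\ge\gamma$ and $\mathbb E[\gamma']\le\gamma+v/\omega^2$. With that probability, use Lemma 3.3 with
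$$B=T-\frac{1-\gamma}{\gamma'}\bar DC.$$
Given the $M$ rounds, the output has mean exactly $T$, and it always has at most $k$ nonzero columns.

We bound $\mathbb E\|(\hat T-T)\mathbf y\|^2$ in units of $\|C\mathbf y\|^2$. The accepted matrices contribute at most the coefficient in (5.1). The remaining branch contributes at most
$$\mathbb E\Big[\gamma'\Gamma\|B\|_F^2+\frac{\|\bar D\|_F^2}{\gamma'}\Big]\le2\Gamma\tau\Big(\gamma+\frac v{\omega^2}\Big)+\frac{2\Gamma\|C\|^2+1}{\gamma}\,\mathbb E\|\bar D\|_F^2.$$
Here $\Gamma\le4k(1+c)^2$ and $\|C\|\le1+\sqrt\tau$. By (5.2), choosing first $1/\gamma$, then $\omega$, and then $M$ polynomially large makes the total at most $c'+\eta$. The result follows because $1+c'+\eta=(1+\eta)k/(k-\tau)$. ∎

## 6 Conclusions

The degrees of freedom $\tau$ determine how many responses are needed to estimate a linear smoother without bias and with loss factor $1+\epsilon$. Every smoother needs at least $\tau/\epsilon$, any number above $\tau+\tau/\epsilon$ suffices, and uniform shrinkage attains the latter threshold.

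Two questions remain. First, we have not determined where a given smoother lies between these two bounds when all response models are allowed. Second, our fixed-budget algorithm has a large polynomial running time, and for general $\mu$ our result is an existence statement. It would be useful to meet the fixed budget with a procedure as simple as Algorithm 1.

## Appendix A: Proof of Lemma 3.2

The lemma is an instance of the integral representation of moment sets (von Weizsäcker and Winkler, 1979). We give a direct proof, using random convex hulls as in Hayakawa (2021).

Fix representatives $g_1,\dots,g_q$ of a basis of $V$. Let $\phi(x)$ be the vector with entries $g_a(x)g_b(x)-\langle g_a,g_b\rangle$. It is integrable, and $\int\phi\,d\mu=0$. Call a finite measure *representable* if it is a nonnegative multiple of $\mathbb E[\hat\mu]$, where $\hat\mu$ is a random finitely supported probability measure with $\int\phi\,d\hat\mu=0$. We must show that $\mu$ is representable.

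First, every nonzero finite measure $\sigma$ with $\int\phi\,d\sigma=0$ dominates a nonzero representable measure. To see this, normalize $\sigma$ to be a probability measure. The mean of a distribution lies in the relative interior of the convex hull of its support. So some $s$ points in the support of the law of $\phi$ have $0$ in the interior of their convex hull, relative to the span of that support. Small perturbations within the span preserve this property.

Consequently, for i.i.d. $x_1,\dots,x_s\sim\sigma$, the event $\mathcal E$ that there are convex weights with $\sum_ip_i\phi(x_i)=0$ has positive probability. On $\mathcal E$, take the weights of minimum norm, which are measurable. The measure
$$\frac1s\,\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_ip_i\delta_{x_i}\Big]$$
is nonzero, representable and dominated by $\sigma$.

Now start from $\mu$ and repeatedly subtract a dominated representable measure whose mass is at least half the supremum of such masses. The subtracted masses tend to zero, so the limiting remainder dominates no nonzero representable measure. By dominated convergence, it integrates $\phi$ to zero. The remainder is therefore zero. Thus $\mu$ is a countable sum of representable measures, and mixing their representations proves the lemma. ∎
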